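# The Price of a Single Loop: Tight Round–Bias–Variance Tradeoffs for Federated Hypergradient Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization requires hypergradient estimates, which are traditionally computed in two consecutive communication loops. Aggregated iterative differentiation (AggITD) merges the loops while still evaluating the upper-level gradient only once, at a random iterate. Without sampling noise its bias decays geometrically, but its variance bound does not decay at all. We determine how far this can be improved.

Let $\kappa$ be the lower-level condition number and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose we require bias $q^B$ and root-mean-square error (RMSE) $q^R$, with $0\le R\le B$. Up to an additive $O(\log(B+2))$, the optimal number of rounds is $B+R$ with one evaluation of the upper-level gradient. With $k\ge2$ evaluations it is
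$$\max\Big\{B,\ R+\min\Big\{\frac Bk,\ \frac{(k-1)R}{k^2-k-1}\Big\}\Big\}.$$
Thus a one-evaluation estimator pays for each round it saves with a factor $q^{-2}$ in mean-square error. The lower bounds hold for all randomized matrix-free protocols, with no span assumption and no limit on message length. They are attained by a new single-loop estimator in which each client sends two vectors per round.

## 1 Introduction

Bilevel optimization underlies hyperparameter tuning, meta-learning and representation learning. When the data are held by $m$ clients, the problem is
$$\min_x\ \frac1m\sum_{i=1}^m f_i(x,y^*(x))\qquad\text{subject to}\qquad y^*(x)=\arg\min_y\frac1m\sum_{i=1}^m g_i(x,y).$$
Its gradient, the hypergradient, depends on the lower-level solution and on a linear system in the global Hessian. The right-hand side of that system is the upper-level gradient at the lower-level solution.

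Approximate implicit differentiation (AID), as used in FedNest (Tarzanagh et al., 2022), solves these two problems one after the other. Xiao and Ji (2023) showed that they can share one loop. Their estimator, AggITD, evaluates the upper-level gradient at a uniformly random iterate, rescales it, and propagates it through the remaining rounds. Their Proposition 1 gives a geometrically small bias when there is no noise. Their Proposition 2, however, gives a variance bound that grows with the length of the loop, even for exact gradients.

This leaves a question: *could a better single-loop estimator remove the variance, or is the variance the price of removing the second loop?*

### 1.1 Main contributions

We measure accuracy in units of rounds. An estimator is $(B,R)$-accurate if its bias is at most $q^B$ and its RMSE is at most $q^R$. For large $\kappa$, bias $\epsilon$ corresponds to $B\approx\frac12\sqrt\kappa\log(1/\epsilon)$.

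**A lower bound that covers AID, ITD and AggITD.** AID, reverse-mode iterative differentiation (ITD) and AggITD all evaluate $\nabla_yf_i$ at one point. We prove that every matrix-free protocol with this property needs $B+R-O(1)$ rounds. For $N$ rounds and RMSE at most one, this says
$$\text{bias}\times\text{RMSE}\ \gtrsim\ q^N .$$
When run on an optimal solver, the designs of AID and AggITD occupy the two ends of this curve.

**The tradeoff for every evaluation budget.** We find the optimal number of rounds, including the leading constant, for every fixed number $k$ of evaluations. If the bias is to be as small as $N$ rounds allow, the best RMSE is $q^{\varrho_kN+o(N)}$, where
$$\varrho_1,\varrho_2,\varrho_3,\varrho_4,\ldots=0,\ \tfrac12,\ \tfrac57,\ \tfrac{11}{14},\ldots$$
We also solve the variant in which the upper-level data are available in only $k$ rounds, with any number of evaluations in each.

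**A matching estimator.** It draws the evaluation times from a distribution that penalizes long gaps. It reuses the latest gradient between evaluations and weights each fresh gradient difference by an inverse hazard rate.

| Estimator, on an optimal solver | Access to $\nabla_y f_i$ | Rounds |
|---|---|---|
| Sequential AID | 1 evaluation | $2B$ |
| Uniform random index, as in AggITD | 1 evaluation | $B$, with non-decaying variance |
| Piggyback iteration | every round | $B$ |
| **This paper (optimal)** | 1 evaluation | $B+R$ |
| **This paper (optimal)** | $k\ge2$ evaluations | $\max\{B,R+\min\{B/k,\theta_kR\}\}$ |
| **This paper (optimal)** | in $k$ rounds | $\max\{B,(1+1/k)R\}$ |

*Table 1: Rounds for $(B,R)$-accuracy, up to an additive logarithmic term. Here $\theta_k=(k-1)/(k^2-k-1)$.*

### 1.2 Related work

**Hypergradient estimation.** Grazzi et al. (2020) give geometric error bounds for AID and ITD, and Ghadimi and Wang (2018) use a randomly truncated Neumann series. Running the primal and adjoint iterations together is the piggyback method of Griewank and Faure (2003). The closest lower bound is that of Scieur et al. (2022), who show that the Jacobian of an $N$-step first-order method has worst-case error of order at least $q^N$. Mehmood et al. (2026) analyze a deterministic late start of the derivative recursion. To our knowledge, no earlier lower bound shows how rounds trade against both the bias and the variance of a hypergradient estimator.

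**Federated bilevel optimization.** After AggITD, Li et al. (2023) and Yang et al. (2023) developed methods that update all variables together. They evaluate the upper-level gradient in every round and keep the adjoint variable across outer iterations. Lower bounds for bilevel optimization, from Ji and Liang (2021) to Pan and Yang (2026), count the oracle calls of the whole optimization. They do not resolve the factor of two that separates one loop from two.

**Techniques.** Our lower-level objective is a block version of the alternating chain of Arjevani and Shamir (2015), whose multi-round bounds assume a span condition. Random rotations are a standard way to handle general algorithms (Woodworth and Srebro, 2016), and our induction over rounds resembles pointer chasing (Nisan and Wigderson, 1993).

Our solver is FedSplit (Pathak and Wainwright, 2020), a form of Peaceman–Rachford splitting. Its rate $q$ is known (Giselsson and Boyd, 2017), so the improvement from AggITD's $\kappa$ to $\sqrt\kappa$ is not our contribution. Reweighting differences of successive approximations goes back to randomized telescoping (Rhee and Glynn, 2015; Beatson and Adams, 2019). The new ingredients are the multiscale upper-level objective, the reduction to random schedules, and the solution of the scheduling problem.

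**Notations.** We write $f$ and $g$ for the client averages, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $P_{\mathcal K}$ for the orthogonal projection onto a subspace $\mathcal K$. For a stack $p=(p_1,\dots,p_m)$ of client vectors, $\bar p$ is the average and $\|p\|^2=\frac1m\sum_i\|p_i\|^2$. The reflection $(Sp)_i=2\bar p-p_i$ is an isometry. Constants $C$ may change from line to line and depend only on $k$ and the parameters $\mu,L,M$ of Section 4.1.

## 2 Federated Hypergradient Computation

### 2.1 The Hypergradient and Existing Approaches

We estimate the hypergradient at one given point. After a translation, that point is $x=0$ and the initial lower-level iterate is $y=0$. We omit $x$ where possible. The target is
$$h=\nabla_xf(y^*)-\nabla_x\nabla_yg(y^*)\,[\nabla_y^2g(y^*)]^{-1}\nabla_yf(y^*).$$

A single-loop method produces iterates $y^t\to y^*$ and runs a linear solver alongside them. At step $t$ the linear solver receives a right-hand side $b^t$. Let $\phi^t=(\nabla_yf_i(y^t))_{i\le m}$ for $t\ge1$, and set $\phi^0=0$. For a loop of length $n$, the existing designs correspond to three inputs:

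- The piggyback method uses $b^t=\phi^t$.
- A sequential method uses $b^t=\mathbf 1\{t\ge Q\}\phi^Q$ for a fixed $Q$.
- AggITD uses $b^t=n\mathbf 1\{t=Q\}\phi^Q$ for $Q$ uniform on $\{1,\dots,n\}$.

### 2.2 Our Method: Scheduling the Evaluations

**Our idea.** Think of $h$ as a sum of pieces indexed by pairs $(s,r)$. The piece $(s,r)$ is the part of the upper-level gradient that becomes visible after $s$ rounds, propagated through $r$ more rounds. It has size $q^{s+r}$, and it can be obtained only through an evaluation in the window $[s,N-r]$.

Small RMSE requires every long window to contain an evaluation with high probability. Small bias also requires the pieces with short windows, but only in expectation. Those can be collected on rare runs and given a large weight.

**Technical challenges.** An evaluation returns the sum of all pieces visible so far. Isolating a small late piece therefore takes two late evaluations, which leaves fewer for the earlier windows. This conflict produces the coefficient $\theta_k$. The lower bound must also exclude protocols that isolate pieces by other means, such as unusual query points or nonlinear processing.

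## 3 Proposed Algorithm

Let $\gamma=1/\sqrt{\mu L}$, where $[\mu,L]$ contains the spectra of the lower-level Hessians.

> **Algorithm 1** (single loop, $n+2$ rounds)
>
> 1. Set $p^0=\xi^0=0$ and $b^0=0$.
> 2. For $t=0,\dots,n$, set $y^t=\bar p^t$. With $G_i^t=(I+\gamma\nabla_y^2g_i(y^t))^{-1}$, client $i$ computes
> $$p_i^{t+1}=2\,\mathrm{prox}_{\gamma g_i}\big((Sp^t)_i\big)-(Sp^t)_i,\qquad \xi_i^{t+1}=2G_i^t\big((S\xi^t)_i+\gamma b_i^t\big)-(S\xi^t)_i .$$
> The server broadcasts $\bar p^{t+1}$ and $\bar\xi^{t+1}$.
> 3. Aggregate $\hat h=\frac1m\sum_i\big[\nabla_xf_i(y^{n+1})-\nabla_x\nabla_yg_i(y^{n+1})\bar\xi^{n+1}\big]$, where $y^{n+1}=\bar p^{n+1}$.

It remains to choose the inputs. Fix integers $\Delta\ge1$ and $k\Delta\le n\le(k+1)\Delta$. A *schedule* is a set $T\subseteq\{1,\dots,n\}$ with $|T|\le k$. Its *excess* $\mathrm{ex}(T)\ge0$ is the longest gap between consecutive points of $\{0\}\cup T\cup\{(k+1)\Delta\}$, minus $\Delta$. The clients share one schedule, drawn with
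$$\mathbb P(T)\propto q^{2\,\mathrm{ex}(T)}.\tag{1}$$

Let $a_t$ be the last point of $\{0\}\cup T$ strictly before $t$, and let $\rho_{a,t}=\mathbb P(a_t=a,\ t\in T)$. Our first two rules have the form
$$b^t=\phi^{a_t}+\mathbf 1\{t\in T\}\,\frac{\pi_{a_t,t}}{\rho_{a_t,t}}\,(\phi^t-\phi^{a_t}),\qquad \pi_{a,t}=\mathbb P(A_{a,t}).\tag{2}$$

- **Rule A** uses $A_{a,t}=\{a_t=a,\ |T\cap[1,t-1]|<k\}$.
- **Rule B** uses $A_{a,t}=\{a_t=a\}$.

Both evaluate $\phi^t$ only for $t\in T$. For $k=1$, Rule A replaces AggITD's uniform index by a two-sided geometric one and keeps using the gradient after the step in which it arrives.

**Rule C** is for the variant in which the upper-level data are available in $k$ rounds. At each $t\in T$ it evaluates the gradient at all iterates produced since the previous point of $T$, and it uses
$$b^t=\sum_{s=1}^t\frac{\mathbf 1\{T\cap[s,t]\ne\emptyset\}}{\mathbb P(T\cap[s,t]\neq\emptyset)}\,(\phi^s-\phi^{s-1}).\tag{3}$$
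All the weights depend only on $(q,k,\Delta,n)$ and can be computed in advance.

## 4 Main Results

### 4.1 Definitions and Assumptions

Fix $0<\mu<L$ and $M>0$, and let $\kappa=L/\mu$.

**Assumption 1.** Each $g_i$ is twice continuously differentiable, with $\mu I\preceq\nabla_y^2g_i\preceq LI$.

**Assumption 2.** The maps $f_i$, $\nabla f_i$, $\nabla_y^2g_i$ and $\nabla_x\nabla_yg_i$ are $M$-Lipschitz. Moreover, $\|\nabla_x\nabla_yg_i\|\le M$ and $\|\nabla_yg_i(0,0)\|\le M$.

**Definition 1 (protocols).** In each of $N$ rounds, every client makes adaptive calls to its own oracles and then sends a message of any length. Clients know a shared random seed and all messages from earlier rounds. The output $\hat h$ is any measurable function of the seed and the messages. There are two kinds of calls.

- A *free call* returns, at arguments of the client's choice, $g_i$, $\nabla g_i$, $\nabla_xf_i$, a product with $\nabla^2g_i$ or with $(I+\gamma'\nabla_y^2g_i)^{-1}$, or a value of $\mathrm{prox}_{\gamma'g_i(x,\cdot)}$. Here $\gamma'>0$ is arbitrary.
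- An *evaluation* returns $f_i$ and $\nabla_yf_i$ at a point of the client's choice.

Protocols are *matrix-free*: the total number of calls has a bound that may be arbitrarily large but does not depend on the dimensions. In a *$k$-evaluation* protocol, each client makes at most $k$ evaluations. In a *$k$-visit* protocol, each client makes evaluations in at most $k$ rounds.

**Definition 2 (accuracy).** For integers $B\ge R\ge0$, a protocol is *$(B,R)$-accurate* if
$$\|\mathbb E\hat h-h\|\le q^B\qquad\text{and}\qquad\|\hat h-h\|_{L^2}\le q^R$$
on every instance satisfying Assumptions 1 and 2, in every dimension. Let $N_k(B,R)$ and $N_k^{\rm vis}(B,R)$ be the least numbers of rounds of such $k$-evaluation and $k$-visit protocols.

Our lower bounds use two clients and exact oracles, so they also apply to stochastic models that include the noiseless case. Xiao and Ji additionally assume bounded gradient dissimilarity. Section B.5 shows how to meet that assumption.

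### 4.2 Estimation Properties

**Proposition 1.** *The output of Algorithm 1 satisfies*
$$\hat h-h=\sum_{t=1}^n\Gamma_t(b^t-\phi^t)+\epsilon,$$
*where $\Gamma_t$ and $\epsilon$ are deterministic, $\|\Gamma_t\|\le Cq^{n-t}$ and $\|\epsilon\|\le C(n+1)q^n$.*

With AggITD's uniform index, this gives bias $O(nq^n)$ and mean-square error $O(n)$. These are the accelerated counterparts of the two propositions of Xiao and Ji. The new rules give the following bounds.

**Proposition 2.** *Let $\Omega=C(n+1)^{k+2}$. In each case below, Algorithm 1 has RMSE at most $\Omega q^{n-\Delta}$.*

1. *Rule A has bias at most $\Omega q^{k\Delta}$.*
2. *If $k\ge2$ and $n\le(1+1/\theta_k)\Delta$, Rule B has bias at most $\Omega q^n$.*
3. *If $n=(k+1)\Delta$, Rule C has bias at most $\Omega q^n$.*

### 4.3 Lower Bounds and Round Complexity

The main step reduces an arbitrary protocol to a random schedule with linear weights. In the next lemma, $t_j$ is the round of the $j$-th evaluation. Its *level* $\ell_j$ measures how close the query point is to $y^*$. The variable $w_r(s)$ is the weight that the output gives to the piece $(s,r)$.

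**Lemma 1 (reduction to weights).** *There is an integer $C_0=C_0(\mu,L,M)\ge0$ with the following property. Take any $(B,R)$-accurate $N$-round protocol, and set $B'=B-C_0$ and $R'=R-C_0$. Then there are a random finite list $(t_j,\ell_j,\psi_j)$ and random functions $w_0,\dots,w_N$ on $\{0,\dots,N+1\}$ such that:*

*(a) The integers $t_j,\ell_j$ satisfy $1\le t_j\le N$ and $-1\le\ell_j\le t_j$. The list has at most $k$ entries for a $k$-evaluation protocol, and at most $k$ distinct $t_j$ for a $k$-visit protocol.*

*(b) Each $\psi_j$ takes values in $[0,1]$, with $\psi_j(s)=1$ for $s<\ell_j$ and $\psi_j(s)=0$ for $s>\ell_j$. Moreover, $w_r\in\mathrm{span}\{\psi_j:t_j\le N-r\}$.*

*(c) For all $r$ and $s$,*
$$|\mathbb Ew_r(s)-1|\le q^{B'-r-s},\qquad\|w_r(s)-1\|_{L^2}\le q^{R'-r-s}.$$

Set $\Delta'=N-R'$. Let $\nu(\sigma)$ be the number of distinct rounds $t_j$ among the entries with $\ell_j<\sigma$. The next lemma says that gaps much longer than $\Delta'$ must be rare, at the same exponential rate as in (1).

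**Lemma 2 (long gaps are rare).** *We have $N+1\ge B'$. For all integers $0\le\sigma\le N+1$ and $p\ge1$,*
$$\mathbb P(\nu(\sigma)<p)\le p\,q^{2(\sigma/p-2-\Delta')}.$$

Define $\Phi_1(B,R)=B+R$ and, for $k\ge2$,
$$\Phi_k(B,R)=\max\big\{B,\ R+\min\{B/k,\ \theta_kR\}\big\},\qquad\theta_k=\frac{k-1}{k^2-k-1}.$$

**Theorem 1.** *For all $k\ge1$ and $B\ge R\ge0$,*
$$|N_k(B,R)-\Phi_k(B,R)|\le C\log(B+2).$$
*For $k=1$, the lower bound holds in the stronger form $N_1(B,R)\ge B+R-C$.*

**Theorem 2.** *For all $k\ge1$ and $B\ge R\ge0$,*
$$-C\le N_k^{\rm vis}(B,R)-\max\{B,(1+1/k)R\}\le C\log(B+2).$$

**Corollary 1.** *(i) A one-evaluation $N$-round protocol with worst-case RMSE at most one satisfies*
$$(\text{worst-case bias})\times(\text{worst-case RMSE})\ge q^N/C.$$
*(ii) Let $N\to\infty$. Among $k$-evaluation protocols with worst-case bias $q^{N-o(N)}$, the optimal worst-case RMSE is $q^{\varrho_kN+o(N)}$, where*
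$$\varrho_1=0,\qquad\varrho_k=\frac{k^2-k-1}{k^2-2}\quad(k\ge2).$$

By part (i), any one-evaluation estimator with the bias $O(Nq^N)$ of accelerated AggITD has RMSE at least of order $1/N$. No choice of index distribution, local solver or batch size makes its variance geometrically small. A second evaluation lowers the RMSE to about $q^{N/2}$ at essentially the same bias.

For a deterministic protocol, bias and RMSE coincide, and $\Phi_k(B,B)=(1+1/k)B$. Randomness is therefore necessary for fully merging the loops with a bounded number of evaluations.

## 5 Conclusions

With one evaluation of the upper-level gradient, the bias sets the length of the first loop and the mean-square error sets the length of the second. AggITD removes the second loop by accepting a variance that does not decay, and at the optimal rate no matrix-free protocol can make that variance geometrically small. Additional evaluations relax the tradeoff by the amounts in Theorem 1.

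These results concern one hypergradient, with fixed problem constants and hard limits on rounds and evaluations. The upper bounds use exact oracles. We do not claim a lower bound for complete bilevel methods that reuse an adjoint variable across outer iterations.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
- A. Beatson and R. P. Adams. Efficient optimization of loops and limits with randomized telescoping sums. arXiv:1905.07006, 2019.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automatic Control*, 2017.
- R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.
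- A. Griewank and C. Faure. Piggyback differentiation and optimization. In *Large-Scale PDE-Constrained Optimization*, 2003.
- K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.
- J. Li, F. Huang and H. Huang. Communication-efficient federated bilevel optimization with local and global lower level problems. arXiv:2302.06701, 2023.
- S. Mehmood, F. Knoll and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 1993.
- L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. arXiv:2005.05238, 2020.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
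- D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. arXiv:2209.13271, 2022.
- D. A. Tarzanagh, M. Li, C. Thrampoulidis and S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. *ICML*, 2022.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- P. Xiao and K. Ji. Communication-efficient federated hypergradient computation via aggregated iterative differentiation. arXiv:2302.04969, 2023.
- Y. Yang, P. Xiao and K. Ji. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. arXiv:2305.19442, 2023.

# Supplementary Materials

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

If $\mu I\preceq H\preceq LI$, the eigenvalues of $2(I+\gamma H)^{-1}-I$ have the form $(1-\gamma\lambda)/(1+\gamma\lambda)\in[-q,q]$. The Jacobian of $2\,\mathrm{prox}_{\gamma g_i}-I$ is a matrix of this kind. Hence $p^t\mapsto p^{t+1}$ is a $q$-contraction.

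Its fixed point is $p_i^*=y^*-\gamma\nabla_yg_i(y^*)$, which has average $y^*$ and norm at most $C$. Writing $\phi^*=(\nabla_yf_i(y^*))_i$, we obtain
$$\|y^t-y^*\|\le Cq^t,\qquad\|\phi^t-\phi^*\|\le Cq^t\qquad(t\ge0).\tag{4}$$

Let $H_i=\nabla_y^2g_i(y^*)$, $G_i^*=(I+\gamma H_i)^{-1}$ and $v^*=[\nabla_y^2g(y^*)]^{-1}\bar\phi^*$. Set $\xi_i^*=v^*-\gamma(H_iv^*-\phi_i^*)$. Then $\bar\xi^*=v^*$, $\|\xi^*\|\le C$ and $\xi^*=2G^*(S\xi^*+\gamma\phi^*)-S\xi^*$. Subtracting this identity from the update gives
$$\xi^{t+1}-\xi^*=(2G^t-I)S(\xi^t-\xi^*)+2\gamma G^t(b^t-\phi^t)+\epsilon_t,$$
where
$$\epsilon_t=2\gamma G^t(\phi^t-\phi^*)+2(G^t-G^*)(S\xi^*+\gamma\phi^*).$$
The operator $(2G^t-I)S$ has norm at most $q$. By (4) and Assumption 2, $\|\epsilon_t\|\le Cq^t$. Neither depends on the inputs.

Finally, by (4), $\hat h-h$ equals $-\nabla_x\nabla_yg(y^{n+1})(\bar\xi^{n+1}-v^*)$ plus a deterministic vector of norm at most $Cq^n$. Unrolling the recursion proves the claim. ∎

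### A.2 Proof of Proposition 2

There are at most $K=(n+1)^k$ schedules. The normalizer $Z$ in (1) is at least one, because $\{\Delta,\dots,k\Delta\}$ has excess zero. Hence
$$\mathbb E\,q^{-2\,\mathrm{ex}(T)}\le K.\tag{5}$$
By (4), $\|\phi^t-\phi^a\|\le Cq^a$ whenever $a\le t$.

**An exchange argument for Rules A and B.** Suppose $A_{a,t}$ is nonempty. Let $T$ be a member of least excess, and call this excess $u$. The gap of $T$ that starts at $a$ reaches at least $t$, so $t-a\le\Delta+u$. Put
$$\bar u=2u+\Delta-(t-a)\ \ge u.$$
We construct a schedule $T'$ with $t\in T'$, $a_t(T')=a$ and $\mathrm{ex}(T')\le\bar u$.

1. If $|T|<k$, take $T'=T\cup\{t\}$. The excess does not increase.
2. If $|T|=k$ and $T$ has a point at or after $t$, move the first such point $a'$ to $t$. The following gap grows by $a'-t\le\Delta+u-(t-a)$, so $\mathrm{ex}(T')\le\bar u$.
3. Otherwise $|T|=k$ and $a=\max T$, which occurs only under Rule B. Take
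$$T'=\{\lceil ja/(k-1)\rceil:1\le j\le k-1\}\cup\{t\}.$$
The gaps after $a$ subdivide the last gap of $T$, so they are at most $\Delta+u$. That last gap also gives $a\ge k\Delta-u$. Therefore
$$2\Delta+2u+\tfrac{k-2}{k-1}a\ \ge\ 2\Delta+\tfrac{k(k-2)}{k-1}\Delta=(1+1/\theta_k)\Delta\ \ge\ t .$$
This rearranges to $a/(k-1)\le\Delta+\bar u$. The right side is an integer, so the gaps before $a$, which are at most $\lceil a/(k-1)\rceil$, are at most $\Delta+\bar u$.

We conclude that $\rho_{a,t}\ge q^{2\bar u}/Z>0$. Since $\pi_{a,t}\le Kq^{2u}/Z$,
$$\pi_{a,t}^2/\rho_{a,t}\le K^2q^{2(t-a-\Delta)}.\tag{6}$$

**RMSE of Rules A and B.** Since $a_t\ge t-\Delta-\mathrm{ex}(T)$, inequality (5) gives $\|\phi^{a_t}-\phi^t\|_{L^2}\le C\sqrt K q^{t-\Delta}$. By (6), the last term of (2) has second moment at most
$$C\sum_{a:\,\pi_{a,t}>0}\frac{\pi_{a,t}^2}{\rho_{a,t}}\,q^{2a}\le CnK^2q^{2(t-\Delta)}.$$
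Thus $\|b^t-\phi^t\|_{L^2}\le C\sqrt n\,Kq^{t-\Delta}$. Proposition 1 and the triangle inequality give the RMSE bound.

**Bias of Rules A and B.** Taking expectations in (2),
$$\mathbb Eb^t-\phi^t=\sum_a\big(\mathbb P(a_t=a)-\pi_{a,t}\big)(\phi^a-\phi^t).$$
Under Rule B this is zero. Under Rule A, only schedules with $k$ points before $t$ contribute. These have $a_t=\max T\ge k\Delta-\mathrm{ex}(T)$, so by (5) the norm is at most $CKq^{k\Delta}$. Proposition 1 gives both bias bounds.

**Rule C.** Every schedule that misses $[s,t]$ has excess at least $(t-s-\Delta)_+$.

Some schedule that meets $[s,t]$ has excess at most $(\Delta-t+s)_+$. To see this, add $(\Delta-t+s)_+$ integers to $[s,t]$ to form an interval inside $[1,n]$. This interval has at least $\Delta+1$ integers, so it contains a point of $\{\Delta,\dots,k\Delta\}$. Move that point to the nearest point of $[s,t]$.

Hence $p_{s,t}=\mathbb P(T\cap[s,t]\ne\emptyset)$ is positive and satisfies
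$$(1-p_{s,t})/p_{s,t}\le Kq^{2(t-s-\Delta)}.$$
The expectation of (3) telescopes to $\phi^t$. Its $s$-th term has standard deviation at most $Cq^s\sqrt{(1-p_{s,t})/p_{s,t}}\le C\sqrt Kq^{t-\Delta}$. Summing over $s$ and applying Proposition 1 completes the proof. ∎

## B Proof of Lemma 1

### B.1 The hard instance

In this section $m=2$ and $n=N+2$. The block dimension $d$ will be chosen last. Write $y=(u,z)$, where each of $u$, $z$ and $x$ consists of blocks in $\mathbb R^d$ indexed by $0,\dots,n$. Let $e_0,e_1,\dots$ be the standard basis of $\mathbb R^d$.

Draw independent Haar orthogonal matrices $U_1,\dots,U_n$ and $V_0,\dots,V_n$. Client 1 *owns* those with odd index, and client 2 owns those with even index. Put
$$v_0=e_0,\qquad v_j=U_jv_{j-1},\qquad W_r=V_r\cdots V_0 .$$

**Lower level.** Let $P_i$ be the symmetric matrix with
$$\langle y,P_iy\rangle=\frac12\sum_{1\le j\le n,\ j\equiv i\ (\mathrm{mod}\ 2)}\big(\|u_j-U_ju_{j-1}\|^2+\|z_j-V_jz_{j-1}\|^2\big).$$
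The summands involve disjoint pairs of blocks, so $P_i$ is an orthogonal projection. With $M_0=\min\{M,\mu/2\}$, define
$$g_i(x,y)=\frac\mu2\|y\|^2+\frac{L-\mu}2\|P_iy\|^2-M_0\langle v_0,u_0\rangle-M_0\langle x,z\rangle .$$
These functions satisfy the conditions on $g_i$ in Assumptions 1 and 2.

After a rotation of each block, $\nabla_y^2g$ acts on each of the two chains as $\mu I+\frac{L-\mu}4\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $\{0,\dots,n\}$. The solution of $(\mu I+\frac{L-\mu}4\mathcal L)\alpha=(M_0,0,\dots,0)$ is
$$\alpha_j=\frac{M_0(1-q)}{\mu(1-q^{2n+2})}\big(q^j+q^{2n+1-j}\big).$$
Indeed, equations $1,\dots,n$ follow from $q+q^{-1}=2(L+\mu)/(L-\mu)$ and $\alpha_{n+1}=\alpha_n$. The sum of all the equations is $\mu\sum_j\alpha_j=M_0$, which also holds. Therefore, at $x=0$,
$$u_j^*=\alpha_jv_j,\qquad z^*=0,\qquad\alpha_j\ge2\delta q^j,\quad\text{where }\delta=\frac{M_0(1-q)}{2\mu}.$$

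**Upper level.** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,q]$ and $0$ on $[1,\infty)$. For $0\le s\le n$, set
$$D_s(y)=\Big(\|z_0\|^2+\sum_{j\le s}\|u_j-u_j^*\|^2\Big)^{1/2},\qquad\chi_s(y)=\chi\Big(\frac{D_s(y)}{\delta q^s}\Big).$$
For a small constant $c>0$, define
$$f_1=0,\qquad f_2(x,y)=2c\,\langle V_0\zeta(y),z_0\rangle,\qquad\zeta(y)=\sum_{s=0}^nq^s\chi_s(y)e_s .$$

The *level* $\ell(y)$ is the largest $s$ with $D_s(y)<\delta q^s$, or $-1$ if there is none. For $s<\ell=\ell(y)$ we have $D_s\le D_\ell<\delta q^{s+1}$. Consequently,
$$\chi_s(y)=1\ \text{ for }s<\ell(y),\qquad\chi_s(y)=0\ \text{ for }s>\ell(y),\tag{7}$$
and in both cases all derivatives of $\chi_s$ vanish at $y$.

On the support of $\chi_s$ we have $\|z_0\|\le\delta q^s$, $\|\nabla\chi_s\|\le Cq^{-s}$ and $\|\nabla^2\chi_s\|\le Cq^{-2s}$. So the term $q^s\chi_s(y)\langle V_0e_s,z_0\rangle$ has gradient of norm at most $Cq^s$ and Hessian of norm at most $C$. At any point, only the term $s=\ell(y)$ can have a nonzero Hessian. Assumption 2 therefore holds for some $c=c(\mu,L,M)>0$, independent of $n$ and $d$.

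Near $y^*$ all the $\chi_s$ equal one. Hence $\nabla_yf(y^*)$ is supported on the block $z_0$, where it equals $cV_0\sum_sq^se_s$. The $r$-th block of the hypergradient is $h_r=c\alpha_rW_r\sum_sq^se_s$, and so
$$\beta_{r,s}:=\langle h_r,W_re_s\rangle=c\alpha_rq^s\ge2c\delta\,q^{r+s}.\tag{8}$$

### B.2 Simulation by matrix–vector products

Each free call of client $i$ can be answered with a bounded number of products with $P_i$, and hence with $O(n)$ products with its own matrices and their transposes. We simulate the whole protocol using only such products. All queries and answers are published at the end of each round.

1. At the start of round $t\le N$, the owner of $U_t$ computes $v_t=U_tv_{t-1}$. So during round $t$, client 2 knows $v_0,\dots,v_{t'}$, where $t'=2\lfloor t/2\rfloor$.
2. Client 2 answers an evaluation at $y$ in round $t$ as if the sum defining $\zeta$ stopped at $s=t'$. Call the truncated sum $\tilde\zeta$. The answer requires only the products $V_0\tilde\zeta(y)$ and $V_0^\top z_0$. Client 2 also computes $U_{t'+2}u_{t'+1}$.
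3. In an extra round $N+1$, the owner of $V_{r+1}$ computes $V_{r+1}\hat h_r$ for each $r\le N$.

By (7), the answer in step 2 is correct whenever $\ell(y)\le t'$. If this holds for all evaluations of client 2, the simulation and the true protocol coincide.

The total number of products is at most some $J$ that does not depend on $d$. Take $d>J+n$, and set
$$\varepsilon=\sqrt{J(n+1)/(d-J)}.$$

Let $\mathcal F_t$ consist of the seed and all queries and answers from rounds $1,\dots,t$. For one of the matrices $X$, let $\mathcal K(X,t)$ be the span of the inputs of products with $X$ and the outputs of products with $X^\top$ in these rounds. This is the subspace on which $X$ is known, and its dimension is at most $J$.

We use the usual conditioning property of Haar measure. Given any initial part of the record, the matrices are independent, and each is uniform among the orthogonal matrices with the recorded action on its known subspace. This follows by induction over the products, since each query is a function of the earlier record.

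### B.3 Information advances one block per round

**Lemma 3.** *Let $(X_j,X_{j+1})$ be $(U_j,U_{j+1})$ or $(V_j,V_{j+1})$. Let $\vartheta$ be a vector of norm at most one that is determined by $\mathcal F_{t-1}$ and the matrices other than $X_j$. Then*
$$\|P_{\mathcal K(X_{j+1},t)}X_j\vartheta\|_{L^2}\le\|P_{\mathcal K(X_j,t-1)}\vartheta\|_{L^2}+\varepsilon .$$

*Proof.* Condition on $\mathcal F_{t-1}$ and on all matrices other than $X_j$. This fixes $\vartheta$ and $\mathcal K=\mathcal K(X_j,t-1)$. It also fixes $\mathcal K'=\mathcal K(X_{j+1},t)$, because the owner of $X_{j+1}$ does not own $X_j$.

The vector $X_j(I-P_{\mathcal K})\vartheta$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d-J$. Its projection onto $\mathcal K'$ has mean square at most $J/(d-J)\le\varepsilon^2$. The remaining part $X_jP_{\mathcal K}\vartheta$ has norm $\|P_{\mathcal K}\vartheta\|$. The triangle inequality in $L^2$ finishes the proof. ∎

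**The simulation is faithful with high probability.** Since $\mathcal K(U_1,0)=\{0\}$, iterating Lemma 3 gives
$$\|P_{\mathcal K(U_{s+1},s)}v_s\|_{L^2}\le s\varepsilon\qquad(1\le s\le N+1).\tag{9}$$
Suppose an evaluation of client 2 in round $t$ has $\ell(y)>t'$, and put $s=t'+1\ge t$. Then $\|u_s-\alpha_sv_s\|<\delta q^s\le\alpha_s/2$. By step 2, $u_s\in\mathcal K(U_{s+1},s)$. So $v_s$ is within distance $1/2$ of this subspace, and its projection has norm at least $1/2$. By (9), Markov's inequality and a union bound over $s$, this happens with probability at most $4n^3\varepsilon^2$.

**The output uses only early enough evaluations.** Fix $r\le N$ and $s\le N+1$. Let $\mathcal Z_r$ be the span of the vectors $\tilde\zeta(y)$ used in rounds $1,\dots,N-r$, and put
$$\vartheta_{r,s}=(I-P_{\mathcal Z_r})e_s .$$
This vector is determined by $\mathcal F_{N-r}$. Both it and $\mathcal Z_r$ lie in the range of the projection $\Pi$ onto $\mathrm{span}(e_0,\dots,e_n)$.

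Whenever a product with $V_0^\top$ enlarges the known subspace of $V_0$, record the normalized component of the answer orthogonal to the previous known subspace. The recorded vectors $\omega_1,\omega_2,\dots$ are orthonormal. Given the past, each is uniform on the unit sphere of a subspace of dimension at least $d-J$. Hence $\Lambda^2=\sum_i\|\Pi\omega_i\|^2$ satisfies $\mathbb E\Lambda^2\le\varepsilon^2$.

Every vector of $\mathcal K(V_0,N-r)$ has the form $a+\omega$, with $a\in\mathcal Z_r$ and $\omega\in\mathrm{span}(\omega_i)$. For such a vector,
$$|\langle\vartheta_{r,s},a+\omega\rangle|\le\Lambda\|\omega\|,\qquad\|a+\omega\|\ge\|(I-\Pi)\omega\|\ge(1-\Lambda)\|\omega\|.$$
So $\|P_{\mathcal K(V_0,N-r)}\vartheta_{r,s}\|\le2\Lambda$ when $\Lambda\le1/2$, and the same bound is trivial otherwise.

Now apply Lemma 3 for $j=0,\dots,r$, with $t=N-r+j+1$ and the vector $V_{j-1}\cdots V_0\vartheta_{r,s}$. This gives
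$$\|P_{\mathcal K(V_{r+1},N+1)}W_r\vartheta_{r,s}\|_{L^2}\le(r+3)\varepsilon.\tag{10}$$

### B.4 Construction of the weights

Fix $\eta>0$. Let $\mathcal E$ be the event that every evaluation of client 2 has $\ell(y)\le t'$ and that all the vectors in (10) have norm at most $\eta$. For large enough $d$, Section B.3 gives $\mathbb P(\mathcal E^c)\le\eta^2$.

On $\mathcal E$, the simulated and true outputs agree. Let $(t_j,\ell_j,\psi_j)$ list the rounds, the levels and the functions $s\mapsto\chi_s(y)$ of client 2's evaluations, and define
$$w_r(s)=\langle P_{\mathcal Z_r}W_r^\top\hat h_r,e_s\rangle/\beta_{r,s}.$$
Off $\mathcal E$, take the empty list and $w_r=0$.

Part (a) holds because $t'\le t$. On $\mathcal E$, the space $\mathcal Z_r$ is spanned by the vectors $\sum_sq^s\psi_j(s)e_s$ with $t_j\le N-r$. Since $\beta_{r,s}=c\alpha_rq^s$, part (b) follows from this and (7).

For part (c), let $Y=\langle\hat h_r,W_re_s\rangle$ for the true output. The matrix $W_r$ is independent of the seed, so accuracy on each instance gives
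$$|\mathbb EY-\beta_{r,s}|\le q^B,\qquad\|Y-\beta_{r,s}\|_{L^2}\le q^R,\qquad\|\hat h\|_{L^2}\le C.$$
On $\mathcal E$, step 3 puts $\hat h_r$ in $\mathcal K(V_{r+1},N+1)$. Therefore
$$|Y-\beta_{r,s}w_r(s)|=|\langle\hat h_r,W_r\vartheta_{r,s}\rangle|\le\eta\|\hat h\|.$$
Using Cauchy–Schwarz on $\mathcal E^c$, we obtain
$$\beta_{r,s}|\mathbb Ew_r(s)-1|\le q^B+C\eta,\qquad\beta_{r,s}\|w_r(s)-1\|_{L^2}\le q^R+C\eta .$$
Choose $\eta$ so that $C\eta\le q^B$. By (8), part (c) holds for any integer $C_0\ge0$ with $q^{C_0}\le c\delta$. ∎

### B.5 Bounded gradient dissimilarity

Replace $\frac12\|P_iy\|^2$ in $g_i$ by $\Psi(\|P_iy\|)$. Here $\Psi(0)=\Psi'(0)=0$, and $\Psi''$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

Assumption 1 still holds. The Hessians are $O(L)$-Lipschitz, and $\|\nabla g_1-\nabla g_2\|\le4L$ everywhere. Nothing changes near $y^*$, because $\|y^*\|\le1/2$. Since the new term is radial on the range of $P_i$, every free call is still computable from a bounded number of products with $P_i$.

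The proof therefore applies unchanged under the dissimilarity assumption of Xiao and Ji, provided the permitted dissimilarity and Hessian Lipschitz constant are at least an absolute constant times $L$.

## C Proofs of Lemma 2, Theorems 1 and 2, and Corollary 1

### C.1 Proof of Lemma 2

All levels are at most $N$, so $w_0(N+1)=0$. Lemma 1(c) gives $1\le q^{B'-N-1}$, that is, $N+1\ge B'$. In particular $\Delta'\ge-1$.

Let $0\le s\le t\le N$. By Lemma 1(b), $w_{N-t}(s)=0$ unless some entry satisfies $s\le\ell_j\le t_j\le t$. The probability that there is no such entry is therefore at most
$$\|w_{N-t}(s)-1\|_{L^2}^2\le q^{2(t-s-\Delta')}.$$

If $\sigma\ge p$, choose $p$ disjoint intervals in $[0,\sigma-1]$, each with $\lfloor\sigma/p\rfloor$ integers. Each has $t-s\ge\sigma/p-2$. If every one of them has such an entry, then $\nu(\sigma)\ge p$. A union bound gives the claim. If $\sigma<p$, the claimed bound exceeds one. ∎

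### C.2 Lower bounds

Lemma 2 gives $N\ge B-C$ in all cases.

**$k$ visits.** Apply Lemma 2 with $\sigma=N+1$ and $p=k+1$. The probability on the left is one, so $(N+1)/(k+1)\le N-R+C$. Hence $N\ge(1+1/k)R-C$.

**$k$ evaluations.** If $R'<0$, then $\Phi_k\le B+R\le B+C_0$ and we are done. So assume $R'\ge0$.

Choose an integer $C_1\ge2$ with $kq^{2(C_1-2)}\le1/64$, and put
$$\tau=k(\Delta'+C_1)\ge1.$$
If $q^{B'-\tau}>1/2$, then $\tau\ge B-C$. This gives $N\ge R+B/k-C$, which suffices. We may therefore assume $q^{B'-\tau}\le1/2$. Then $\tau<B'\le N+1$, and Lemma 1(c) gives
$$\mathbb Ew_0(\tau)\ge1/2.\tag{11}$$

Let $\ell^{(1)}\ge\ell^{(2)}$ be the two largest levels, counted with multiplicity and set to $-1$ if absent. If $\ell^{(1)}\ge\tau$, then $\nu(\tau)<k$. By Lemma 2,
$$\mathbb P(\ell^{(1)}\ge\tau)\le1/64.$$

Define $\Sigma=\min\{\tau,\max\{R',\ell^{(2)}+1\}\}$. We claim that
$$|w_0(\tau)|\le|w_0(\Sigma)|\,\mathbf 1\{\ell^{(1)}\ge\tau\}.\tag{12}$$
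The left side vanishes if $\ell^{(1)}<\tau$, and the case $\Sigma=\tau$ is immediate. If $\Sigma<\tau$, then $\Sigma>\ell^{(2)}$. So for $s\ge\Sigma$, the function $w_0$ is a multiple of a single $\psi_j$, which is nonnegative and nonincreasing. This proves (12).

We split the expectation of (12) according to the value of $\Sigma$. Its least possible value is $\sigma_0=\min\{\tau,R'\}$, and $\|w_0(\sigma_0)\|_{L^2}\le2$. By Cauchy–Schwarz, this value contributes at most $2\cdot\frac18=\frac14$. Any other value $\sigma$ satisfies $R'<\sigma\le\tau$ and forces $\ell^{(2)}\ge\sigma-1\ge0$.

For $k=1$ there are no other values, which contradicts (11). Hence $N_1(B,R)\ge B+R-C$.

For $k\ge2$, the event $\ell^{(2)}\ge\sigma-1$ implies $\nu(\sigma-1)<k-1$. Also $\|w_0(\sigma)\|_{L^2}\le2q^{R'-\sigma}$. Combining (11), (12), Cauchy–Schwarz and Lemma 2 gives
$$\frac14\le\sum_{R'<\sigma\le\tau}2q^{R'-\sigma}\cdot\sqrt k\,q^{\frac{\sigma-1}{k-1}-2-\Delta'}\le C\tau\,q^{R'-\Delta'-\frac{k-2}{k-1}\tau}.$$
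Take logarithms, and use $\tau\le B$ and $\tau=k(\Delta'+C_1)$:
$$R'\le\Big(1+\frac{k(k-2)}{k-1}\Big)\Delta'+C\log(B+2)=\frac{\Delta'}{\theta_k}+C\log(B+2).$$
Hence $N=R'+\Delta'\ge(1+\theta_k)R-C\log(B+2)$. Together with $N\ge B-C$, this proves the lower bound of Theorem 1. ∎

### C.3 Upper bounds

Put $\tilde B=B+\lambda$ and $\tilde R=R+\lambda$, where $\lambda=\lceil C_2\log(B+2)\rceil$. Choose the constant $C_2>0$ so large that $\Omega q^\lambda\le1$ whenever $n\le2\tilde B+k+1$. Use the following parameters.

| Rule | $\Delta$ | $n$ |
|---|---|---|
| A | $\lceil\tilde B/k\rceil$ | $\max\{k\Delta,\tilde R+\Delta\}$ |
| B, for $k\ge2$ | $\lceil\theta_k\max\{\tilde R,\tilde B/(1+\theta_k)\}\rceil$ | $\Delta+\lfloor\Delta/\theta_k\rfloor$ |
| C | $\lceil\max\{\tilde R/k,\tilde B/(k+1)\}\rceil$ | $(k+1)\Delta$ |

In each row $k\Delta\le n\le(k+1)\Delta$. For Rule A this uses $\tilde R\le\tilde B$, and for Rule B it uses $1/\theta_k=k-1/(k-1)$. In each row we also have $n-\Delta\ge\tilde R$, and the bias exponent in Proposition 2 is at least $\tilde B$.

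Up to an additive $k+1$, the three values of $n$ are at most
$$\max\{\tilde B,\tilde R+\tilde B/k\},\qquad\max\{\tilde B,(1+\theta_k)\tilde R\},\qquad\max\{\tilde B,(1+1/k)\tilde R\}.$$
In particular $n\le2\tilde B+k+1$, so Proposition 2 shows that all three estimators are $(B,R)$-accurate. Each uses $n+2$ rounds. Rule A for $k=1$, and the better of Rules A and B for $k\ge2$, prove Theorem 1. Rule C proves Theorem 2. ∎

### C.4 Proof of Corollary 1

For (i), the worst-case bias is positive, since $N\ge B-C$ for every admissible $B$. Let $B$ and $R$ be the integer parts of the base-$q$ logarithms of the worst-case bias and RMSE. The product of these two errors is at least $q^{B+R+2}$, which is at least $q^{N+C}$ by Theorem 1.

For (ii), the function $\Phi_k$ is continuous, nondecreasing and homogeneous of degree one. By Theorem 1, the optimal exponent is therefore the largest $\varrho\in[0,1]$ with $\Phi_k(1,\varrho)\le1$. For $k=1$ this is $0$. For $k\ge2$ it is
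$$\max\Big\{1-\frac1k,\ \frac1{1+\theta_k}\Big\}=\frac{k^2-k-1}{k^2-2}.\qquad∎$$
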